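\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Pp}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\kl}{k_{\mathrm{loc}}}
\newcommand{\kg}{k_{\mathrm{gen}}}
\newcommand{\ka}{k_{\mathrm{glob}}}
\newcommand{\That}{\widehat{\mathcal T}}

\begin{document}

\title{The Cheapest Identification of a Causal Effect\\ in a Chain Event Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain event graph (CEG) can show that the effect of a manipulation is determined by a few functions of the data. Riccomagno and Smith asked for the cheapest such functions. We count the expectations, of arbitrary random variables, that are needed to identify the effect of a static or dynamic regime, when the hypotheses concern the manipulated system and the allocation of treatment is unrestricted. For a class of CEG's that includes discrete Bayesian networks (BN's) and their context-specific refinements, this number equals, up to logarithmic factors, a rank $r$ that can be computed in randomised polynomial time. For local identification it lies between $r/(1+\log_2 r)$ and $2r$. The upper bound is attained, and the lower bound is attained asymptotically within a factor of two. For BN's with large state spaces the cost is governed by a minimum cut. For a single decision with known allocation strata it is given, within a constant factor, by a matroid formula.
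\end{abstract}

\section{Introduction}

For causal Bayesian networks it is well understood which effects can be identified from the joint law of a set of observed variables \cite{Pearl,ShpitserPearl,TianPearl}. Chain event graphs \cite{SmithAnderson} describe a process through its unfolding events and need no preferred list of variables. Riccomagno and Smith \cite{RS} gave them a causal interpretation and proved a back-door theorem in which the observed quantities are \emph{functions} of the history of a unit. In one of their examples the effect of a housing policy is recovered from just three probabilities of the unmanipulated, or idle, system. They closed by proposing a search over functions of the measurements for the cheapest way to identify an effect, and noted that algorithms for this were lacking.

Such a search has to compare a formula with every other way of summarising the data. The following example shows what is at issue.

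\begin{example}\label{clinic}
A clinic sees patients whose wounds are either clean or infected. An infected patient carries one of $d$ strains and has one of $d$ metabolic types, and strain and type are believed to be independent. The doctor may then prescribe an antibiotic, according to a rule that we do not know. If it is prescribed, the drug reaches an effective concentration with a probability $\alpha_j$ that depends on the type $j$. If it does so, it clears the infection with a probability $\beta_i$ that depends on the strain $i$. Otherwise the infection remains. We want the proportion of patients who would be free of infection if every infected patient were treated.

The back-door formula uses a table with of the order of $d^2$ cells. The hypotheses above suggest that of the order of $d$ counts should be enough. But we want only one number, and the clinic could report the average of any score we care to design. Could ten well chosen averages do, whatever the value of $d$?
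\end{example}

In this paper we answer questions of this kind. We cut the manipulated CEG at its decision points and attach to the pieces certain conditional probabilities, called local effects. Let $r$ be the largest number of them that are algebraically independent. Theorem~\ref{main} shows that no family of fewer than $r/(1+\log_2r)$ expectations identifies the effect, even on a small open set of laws. It also shows that $2r$ probabilities identify it locally, that these can be found in randomised polynomial time, and that a further logarithmic factor buys a rational formula. The hypotheses of the theorem hold for every discrete BN or context-specific BN with a sequence of treatments, provided that structure is assumed only for units who have so far followed the regime and that allocation may depend on the whole past.

The local effects play the part of the factors in the g-formula of Robins \cite{Robins}. So identifying the single number of interest costs nearly as much as identifying all the factors. The two costs are not always of the same order. Measurements from different periods can be added together so that the unwanted terms cancel afterwards, and this can save a logarithmic factor. The theorem says that no device saves more.

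Later work on CEG's gave broader back-door and front-door conditions \cite{Thwaites,TSR}, and there is a calculus for context-specific independence \cite{Tikka}. These produce formulae and do not bound their cost. For BN's, cost has been studied for \emph{subsets} of the variables: cheap or efficient adjustment sets \cite{Adenyo,Smucler}, the variables needed for full efficiency \cite{GPR}, and the further variables whose measurement would give identification \cite{Vaananen}. Propensity and prognostic scores \cite{HahnHerren,Hansen,RosenbaumRubin} are functions of the covariates, but they are designed for use in adjustment formulae. We know of no earlier lower bound for these graphical models that covers arbitrary functions and arbitrary formulae.

Our measure of cost is a case of elicitation complexity with respect to linear properties \cite{FrongilloKash,Lambert}. That theory mainly concerns convex sets of laws, and CEG models are seldom convex. The methods closest to ours bound the number of real messages in a distributed computation by the rank of a matrix of derivatives \cite{Abelson,LuoTsitsiklis}. There each party sends its own message. Here the contributions of all the pieces of the graph are summed, and the main task is to limit what the summation can save.

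Section~\ref{sec:defs} gives the definitions and Section~\ref{sec:lemmas} the lemmas. The main theorem is proved in Section~\ref{sec:main}, where examples show that it is sharp. Section~\ref{sec:graph} gives combinatorial formulae for BN's and for a single decision whose allocation has known strata.

\section{Chain event graphs and manipulations}\label{sec:defs}

\subsection{Regimes and stages}

Let $\mathcal T$ be a finite rooted tree, $\mathbb X$ its set of root-to-leaf paths and $Y\subseteq\mathbb X$ the outcome event. The vertices that are not leaves are called \emph{situations}. A \emph{regime} consists of a set of situations, the \emph{decision points}, each with at least two outgoing edges, and of one \emph{prescribed} edge at each of them. The prescription may depend on the history in any way. The \emph{manipulated tree} $\That$ is obtained by deleting the other edges at decision points, together with everything below them.

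The situations of $\That$ that are not decision points are partitioned into \emph{stages}. Situations in a stage $u$ have the same edge labels and the same vector $\theta_u$ of edge probabilities. As in \cite{GorgenSmith} we assume throughout that the staging is \emph{square-free}: no path meets a stage twice. Merging vertices whose subtrees agree in stages, decision points and outcome gives the manipulated CEG. It may be exponentially smaller than the tree. The effect of the regime is
\[
\tau(\theta)=\widehat\Pp(Y)=\sum_{\lambda\in Y,\ \lambda\text{ in }\That}\ \prod_{e\in\lambda,\ e\text{ not prescribed}}\theta_e .
\]
We eliminate one entry of each $\theta_u$ by the sum-to-one condition. Then $\tau$ is a polynomial which is affine in each $\theta_u$, and we may evaluate it at any real $\theta$.

\begin{definition}\label{model}
An \emph{idle law} is a strictly positive law $\Pp$ on $\mathbb X$ whose edge probabilities respect the stages of $\That$. The edge probabilities at decision points and outside $\That$ are unrestricted. The set of idle laws is denoted by $\mathcal M$.
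\end{definition}

Thus $\mathcal M$ is a product of open simplices. Nothing is assumed about the rule that allocated treatment, or about a unit after it has departed from the regime.

\subsection{Summaries}

\begin{definition}
A \emph{summary of size $k$} is any function $f:\mathbb X\to\R^k$. Write $\mu=\E_{\Pp}f$. The summary identifies the effect
\begin{enumerate}
\item \emph{globally} if $\tau$ is a function of $\mu$ on $\mathcal M$;
\item \emph{generically} if $G_2(\mu)\tau=G_1(\mu)$ on $\mathcal M$ for polynomials $G_1,G_2$ such that $G_2(\mu)$ is not identically zero;
\item \emph{locally} if $\tau$ is a function of $\mu$ on some non-empty open subset of $\mathcal M$.
\end{enumerate}
The least sizes of such summaries are $\ka$, $\kg$ and $\kl$.
\end{definition}

We have $\kl\le\min(\kg,\ka)$, so a lower bound on $\kl$ applies to all three notions. No regularity is required of the function in items 1 and 3.

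\subsection{Segments and local effects}

Removing the prescribed edges splits $\That$ into rooted subtrees, which we call \emph{segments}. A segment may be a single vertex. Its terminal vertices, or \emph{exits}, are leaves of $\mathcal T$ or decision points. We also write $s$ for the event that the path enters the segment $s$. Let $T$ be the largest number of decision points on a path of $\That$, and let $n\ge1$ bound the number of edges on a path within a segment.

\begin{definition}\label{separating}
The regime is \emph{separating} if the segments can be partitioned into \emph{blocks} so that
\begin{enumerate}
\item segments containing situations of the same stage lie in the same block, and
\item no path meets two segments of the same block.
\end{enumerate}
\end{definition}

Suppose that all the situations of each stage lie below the same number of decision points. Grouping the segments by this number shows that the regime is separating. This covers every square-free CEG in which variables unfold in a fixed order, each stage belongs to one variable, and the regime sets certain of the variables. Definition~\ref{separating} also allows the order of the blocks to vary between paths.

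We index blocks by $t$, write $\theta_t$ for the parameters of the stages in block $t$ and $\theta_{-t}$ for the rest, and let $\nabla_t$ be the gradient in $\theta_t$. The segment containing the root is a block by itself, with index $0$.

\begin{definition}
A \emph{scenario} $\sigma$ selects one edge label at each stage. For a segment $s$, let $E_{s,\sigma}$ be the event that the path enters $s$ and reaches an exit from which following $\sigma$ and the regime would complete a path in $Y$. The \emph{local effects} are the conditional probabilities
\[
c_{s,\sigma}(\theta)=\Pp(E_{s,\sigma}\mid s).
\]
The \emph{rank} $r$ of the effect is the transcendence degree over $\R$ of the local effects. For a separating regime, $r_t$ is the transcendence degree of those with $s$ in block $t$.
\end{definition}

Each local effect is a polynomial of degree at most $n$ in the parameters of its own segment. Different blocks have disjoint parameters, so $r=\sum_tr_t$. We shall use the Jacobian criterion: the transcendence degree of a family of real polynomials is the maximal rank of its Jacobian matrix, and this rank is attained outside a proper algebraic subset.

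\begin{example}[Continuation of Example~\ref{clinic}]\label{clinic2}
Let $\pi$ be the probability of infection, and $p$ and $p'$ the laws of strain and type. A scenario specifies the set $I$ of strains that respond to the drug and the set $J$ of types in which it reaches an effective concentration. The local effects of block $0$ are $1-\pi+\pi p(I)p'(J)$, so $r_0=2d-1$. The $d^2$ segments after treatment form block $1$. Their local effects are the products $\alpha_j\beta_i$, so $r_1=2d-1$.
\end{example}

\begin{lemma}\label{slices}
Let the regime be separating, and let $S_t\subseteq\R[\theta_t]$ be the linear span of the polynomials $\tau(\cdot,\eta)$ obtained by fixing $\theta_{-t}=\eta$.
\begin{enumerate}
\item Modulo constants, $S_t$ is the span of the local effects of block $t$.
\item For every real $\theta_t$ the span of $\{\nabla_t\tau(\theta_t,\eta):\eta\text{ real}\}$ has dimension at most $r_t$. Equality holds for generic $\theta_t$.
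\item The effect $\tau$ is a polynomial in the local effects.
\end{enumerate}
\end{lemma}

\begin{proof}
1. As $\tau$ is affine in each $\theta_u$, it is enough to let $\eta$ assign a unit vector to each stage outside block $t$. Such an $\eta$ is the restriction of a scenario $\sigma$. Follow it from the root. If the path never enters block $t$, then $\tau(\cdot,\eta)$ is constant. Otherwise it enters a segment $s$ of block $t$. No continuation returns to that block, so $\tau(\cdot,\eta)=c_{s,\sigma}$.

Conversely, take $s$ in block $t$ and any $\sigma$. The stages on the path from the root to $s$ are distinct, lie outside block $t$, and do not occur below $s$. We may therefore change $\sigma$ on these stages so that it leads to $s$, without changing $c_{s,\sigma}$. Then $c_{s,\sigma}$ has the form $\tau(\cdot,\eta)$.

2. This follows from item 1 and the Jacobian criterion.

3. In the tensor product $\bigotimes_t\R[\theta_t]$, the element $\tau$ belongs to $S_t\otimes\R[\theta_{-t}]$ for every $t$. The intersection of these subspaces is $\bigotimes_tS_t$. Now use item 1.
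\end{proof}

\section{Identifying an effect from a summary}\label{sec:lemmas}

\subsection{Summaries built from local effects}

\begin{lemma}\label{upper}
For a separating regime, the probabilities of at most $2r$ events identify $\tau$ locally, and those of at most $2r(1+\log_2n)$ events identify it generically.
\end{lemma}

\begin{proof}
Each local effect is the ratio of the probabilities of the two events $E_{s,\sigma}$ and $s$. Choose $r$ algebraically independent local effects. Near a point where their Jacobian has rank $r$, the differential of any other local effect lies in the span of their differentials. So there every local effect is a function of the chosen ones, and by Lemma~\ref{slices} so is $\tau$.

For the second claim fix a block $t$. Let $F$ be the field generated over $\R$ by its local effects, and $F_0$ the subfield generated by $r_t$ independent ones $c_1,\dots,c_{r_t}$. Complete these to a transcendence basis of $\R(\theta_t)$ with a set $x$ of coordinates. By B\'ezout's theorem the generic complex fibre of $\theta_t\mapsto(c_1,\dots,c_{r_t},x)$ has at most $n^{r_t}$ points. Since $x$ is algebraically independent over $F$,
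\[
[F:F_0]=[F(x):F_0(x)]\le[\R(\theta_t):F_0(x)]\le n^{r_t}.
\]
Adjoining a local effect that is not yet in the field at least doubles the degree over $F_0$. So $F$ is generated by at most $r_t(1+\log_2n)$ local effects. Do this for every block. By Lemma~\ref{slices}, $\tau$ is a rational function of the local effects chosen. Clearing denominators gives $G_1$ and $G_2$.
\end{proof}

There may be exponentially many segments and scenarios, but they need not be listed.

\begin{lemma}\label{algorithm}
Given the manipulated CEG of a separating regime, with the block of each stage, the numbers $r_t$ and a set of $r$ algebraically independent local effects can be found in randomised polynomial time.
\end{lemma}

\begin{proof}
The polynomial $\tau$ and its gradient are evaluated by dynamic programming on the CEG. For each block $t$ draw $\theta_t^*$ at random, put $W=\{0\}$, and repeat the following step.

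Draw $\eta$ at random and stop if $\nabla_t\tau(\theta_t^*,\eta)\in W$. Otherwise go through the stages outside block $t$ one by one. The gradient is affine in the vector of the current stage, and that vector is an affine combination of unit vectors. So some unit vector can replace it while the gradient stays outside $W$. At the end $\eta$ comes from a scenario and $\tau(\cdot,\eta)$ is not constant. By the proof of Lemma~\ref{slices} it is a local effect, whose segment is found by following $\eta$ from the root. Record it, and enlarge $W$ by its gradient at $\theta_t^*$.

The recorded gradients are linearly independent. There are $r_t$ of them unless $\theta_t^*$ is not generic or we stop too early. If the CEG has $N$ edges, these failures, over all blocks, require the vanishing at random points of non-zero polynomials whose degrees sum to $O(N^2)$. A non-zero polynomial of degree $D$ vanishes with probability at most $D/H$ when its arguments are independent and uniform on $\{1,\dots,H\}$ \cite{Schwartz}. Taking $H$ to be a large multiple of $N^3$ makes the error probability small.
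\end{proof}

\subsection{Arbitrary summaries}

The lower bound starts from a change of coordinates. Because allocation is unrestricted, the probability of entering a segment can be varied independently of everything that precedes it. The next lemma does not need the regime to be separating.

\begin{lemma}\label{additive}
Suppose that $f$ identifies $\tau$ locally. There is a family of idle laws, with coordinates $\theta$ and $m_s=\Pp(s)$ for the segments $s$ other than the root segment, ranging over a non-empty open set $\Omega$, on which
\begin{equation}\label{eq:additive}
\mu=\sum_sm_s\,g_s(\theta)\qquad\text{and}\qquad\ker D\mu\subseteq\ker D\tau .
\end{equation}
Here $m_s=1$ for the root segment. Each $g_s$ is an $\R^k$-valued polynomial that involves only the stages in $s$ and is affine in each of them.
\end{lemma}

\begin{proof}
Take a law in the open set on which $\tau$ is a function of $\mu$. For each decision point $v$ of $\That$, freeze at its value under this law the conditional distribution of the path given that it leaves $\That$ at $v$. Let $\bar f(v)$ be the corresponding conditional mean of $f$. For a leaf $v$ of $\That$ let $\bar f(v)$ be the value of $f$ on the path to $v$.

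The remaining coordinates are $\theta$ and the probabilities $b_v$ of the prescribed edges. If the segment $s$ follows the decision point $v_s$, then $m_s=\Pp(v_s)b_{v_s}$. Here $\Pp(v_s)>0$ depends only on $\theta$ and on earlier decisions. So $(\theta,b)\mapsto(\theta,m)$ is a diffeomorphism onto an open set.

Let $p_s(v;\theta)$ be the probability of reaching the exit $v$ after entering $s$. The path leaves $\That$ at an exit $v_{s'}$ of $s$ with probability $m_sp_s(v_{s'};\theta)-m_{s'}$. Collecting the terms in each $m_s$ gives the formula for $\mu$, with
\[
g_s(\theta)=\sum_{v\text{ exit of }s}p_s(v;\theta)\bar f(v)-\bar f(v_s).
\]
The last term is omitted for the root segment.

Finally restrict to an open set $\Omega$ on which $\tau$ is a function of $\mu$ and $D\mu$ has constant rank. The fibres of $\mu$ in $\Omega$ are manifolds with tangent spaces $\ker D\mu$, and $\tau$ is constant on them.
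\end{proof}

For the rest of the section the regime is separating. By \eqref{eq:additive} the Jacobian of $\mu$ with respect to $\theta_t$ is
\[
J_t=\sum_{s\text{ in block }t}m_s\,Dg_s(\theta_t).
\]
It depends only on the coordinates of block $t$. Perturbations in different blocks may cancel in $\mu$. The next lemma shows that their effects on $\tau$ must then vanish separately.

\begin{lemma}\label{separately}
If $\sum_tJ_t\xi_t=0$ at a point $(\theta,m)$ of $\Omega$, then $\nabla_t\tau(\theta)\cdot\xi_t=0$ for every $t$.
\end{lemma}

\begin{proof}
Multiply the $m_s$ of each block $t\ne0$ by a number $\lambda_t$ close to $1$, and put $\lambda_0=1$. The new point is in $\Omega$ and has Jacobians $\lambda_tJ_t$. There the vector with $\theta_t$-components $\xi_t/\lambda_t$ and zero $m$-components lies in $\ker D\mu$. Since $\tau$ does not depend on $m$,
\[
\sum_t\lambda_t^{-1}\,\nabla_t\tau(\theta)\cdot\xi_t=0 .
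\]
The $\lambda_t$ with $t\neq0$ vary independently, so every term is zero.
\end{proof}

The rank $r_t$ counts the directions in which $\nabla_t\tau$ can point as all the other blocks vary. We now show that these directions have a basis each of whose members is produced by varying only a few blocks. For a multi-index $\alpha$ on the coordinates of $\theta_{-t}$, let $N(\alpha)$ be the set of blocks whose coordinates occur in $\alpha$. The argument is of the kind used for generalised Wronskians \cite{BostanDumas}.

\begin{lemma}\label{indices}
For each block $t$ there is a set $\Gamma_t$ of $r_t$ multi-indices such that the vectors $\partial^\alpha\nabla_t\tau(\theta)$, $\alpha\in\Gamma_t$, are linearly independent for generic $\theta$, and
\[
|N(\alpha)|\le\min\{T,\log_2r_t\}\qquad\text{for all }\alpha\in\Gamma_t .
\]
\end{lemma}

\begin{proof}
Put $h=\nabla_t\tau$ and let $\prec$ be the graded lexicographic order on multi-indices. Let $\Gamma_t$ consist of those $\alpha$ for which $\partial^\alpha h$ is not in the span, over the field $\R(\theta)$, of the $\partial^\gamma h$ with $\gamma\prec\alpha$. These derivatives are a basis over $\R(\theta)$ for the span of all the derivatives. So for generic $\theta$ their values are a basis for the real span of all the $\partial^\alpha h(\theta)$. By Taylor's formula this is the span of the $h(\theta_t,\eta)$ as $\eta$ varies. Lemma~\ref{slices} gives $|\Gamma_t|=r_t$.

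Suppose that $\partial^\alpha h=\sum_{\gamma\prec\alpha}a_\gamma\partial^\gamma h$ with $a_\gamma\in\R(\theta)$. Differentiating along a unit multi-index $e$ expresses $\partial^{\alpha+e}h$ through derivatives of index $\gamma$ and $\gamma+e$, all of which precede $\alpha+e$. Hence $\Gamma_t$ contains, with any $\alpha$, every multi-index below $\alpha$ coordinatewise. There are at least $2^{|N(\alpha)|}$ of these, so $2^{|N(\alpha)|}\le r_t$.

Finally $\partial^\alpha\nabla_t\tau\ne0$ for $\alpha\in\Gamma_t$, so some path of $\That$ meets block $t$ and all the blocks of $N(\alpha)$. A path meets at most $T+1$ segments, so $|N(\alpha)|\le T$.
\end{proof}

\section{A measurement theorem for CEG's}\label{sec:main}

\begin{theorem}\label{main}
Consider a separating regime whose effect has rank $r\ge1$. Then $\kl\ge\max_tr_t$, and
\begin{equation}\label{eq:main}
\frac{r}{1+\min\{T,\log_2r\}}\ \le\ \kl\ \le\ 2r,\qquad \kl\ \le\ \kg\ \le\ 2r(1+\log_2n).
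\end{equation}
The upper bounds hold with summaries made of indicators of events. The rank, and at most $2r$ events whose probabilities identify the effect locally, can be computed from the CEG and its blocks in randomised polynomial time.
\end{theorem}

\begin{proof}
The upper bounds and the algorithm are Lemmas~\ref{upper} and~\ref{algorithm}. Let $f$ be a summary of size $k$ that identifies $\tau$ locally. Choose $(\theta,m)\in\Omega$ at which the linear independence in Lemma~\ref{indices} holds for every block. For a set $S$ of blocks let $R_S\subseteq\R^k$ be the sum of the column spaces of the $J_j$, $j\in S$, at this point. We claim that for $t\notin S$
\begin{equation}\label{eq:increment}
\dim R_{S\cup\{t\}}-\dim R_S\ \ge\ \bigl|\{\alpha\in\Gamma_t:N(\alpha)\cap S=\emptyset\}\bigr| .
\end{equation}

The left side is the codimension of the subspace $\Xi=\{\xi:J_t\xi\in R_S\}$. For $\xi\in\Xi$ there is a relation
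\[
J_t\xi+\sum_{j\in S}J_j\xi_j=0 .
\]
Move the parameters of the blocks outside $S\cup\{t\}$ a little, keeping all other coordinates fixed, to reach a point $(\theta',m)$ of $\Omega$. The matrices in the relation do not change. Lemma~\ref{separately} therefore gives $\nabla_t\tau(\theta')\cdot\xi=0$ for all such $\theta'$. Differentiating, we obtain
\[
\partial^\alpha\nabla_t\tau(\theta)\cdot\xi=0\qquad\text{whenever }N(\alpha)\cap S=\emptyset .
\]
For $\alpha\in\Gamma_t$ these are independent linear conditions satisfied on $\Xi$. This proves \eqref{eq:increment}. The case $S=\emptyset$ gives $k\ge r_t$.

Now order the blocks uniformly at random, as in the probabilistic proof of the Caro--Wei bound \cite{AlonSpencer}. Apply \eqref{eq:increment} to each $t$, with $S$ the set of its predecessors, and add. The left sides telescope to at most $k$. An index $\alpha\in\Gamma_t$ is counted on the right when $t$ precedes every block of $N(\alpha)$, which has probability $1/(1+|N(\alpha)|)$. Taking expectations and using Lemma~\ref{indices},
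\[
k\ \ge\ \sum_t\sum_{\alpha\in\Gamma_t}\frac1{1+|N(\alpha)|}\ \ge\ \frac r{1+\min\{T,\log_2r\}} .\qedhere
\]
\end{proof}

For a single decision the algorithm is therefore within a factor of four of $\kl$. We can also restate the theorem for the manifest random variables of \cite{RS}, where the record of a unit is a single categorical variable. We allow that variable to use an independent randomising device with known law.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, the least number of values of a manifest random variable whose law identifies the effect generically lies between $1+r/(1+\log_2r)$ and $1+2r(1+\log_2n)$.
\end{corollary}

\begin{proof}
The law of a variable with $k+1$ values is determined by the means of $k$ functions on $\mathbb X$, namely the conditional probabilities of $k$ of the values given the path. Conversely, given events $E_1,\dots,E_k$, draw $j$ uniformly and report $j$ if $E_j$ occurs and $0$ otherwise. The value $j$ has probability $\Pp(E_j)/k$.
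\end{proof}

So the shortest identifying record has $\log_2r$ bits, up to doubly logarithmic terms.

\begin{example}[Continuation of Example~\ref{clinic2}]
The clinic must report at least $2d-1$ averages, however they are designed. If strain and type are not assumed independent, then $r_0=d^2$. If instead the action of the drug may depend on the pair $(i,j)$, then $r_1=d^2$. In either case no summary improves on the size of the back-door table by more than a constant factor.
\end{example}

\begin{example}
In the university example of \cite[Section~5]{RS} there are three blocks: the root segment, the matched students on campus, and the students sent to lodgings in the preferred town. Each has rank one. The corresponding local effects are the three probabilities found there. The last display in the proof of Theorem~\ref{main} has every $N(\alpha)$ empty and gives $k\ge3$. So no two expectations identify that effect in the model of Definition~\ref{model}.
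\end{example}

The next two examples show that both bounds on $\kl$ in \eqref{eq:main} are sharp.

\begin{example}\label{chain}
A unit meets $T$ decision points in succession. After the $t$th prescribed edge there is a trial with success probability $\theta_t$, and a failure ends the path. Let $Y$ be the event that all the trials succeed. Then $\tau=\prod_t\theta_t$ and $r=T$.

By Lemma~\ref{additive}, $\mu$ is affine in the $2T$ coordinates $m_t$ and $y_t=m_t\theta_t$. If $k<2T$, a fixed non-zero vector lies in $\ker D\mu$ throughout $\Omega$. This gives a linear relation with constant coefficients among the partial derivatives $\tau/y_t$ and $-\tau/m_t$ of $\tau=\prod_ty_t/m_t$. There is no such relation. Hence $\kl=2r$.
\end{example}

\begin{example}\label{cancel}
Let $T\ge2$. First an index $I\in\{1,\dots,T\}$ is drawn. There follow $T$ decision points. After the $t$th prescribed edge we observe a bit $Z_t$ with law $a_t$, and a string $W_t$ of bits, indexed by $\{1,\dots,T\}\setminus\{t\}$, with arbitrary law $\varphi_t$. These are independent of each other and of the past. The outcome is $Y=\{W_I=Z_{-I}\}$: the chosen string agrees with the bits of all the other periods. Every $a_t(z)$ and $\varphi_t(w)$ is a local effect, so $r_t=2^{T-1}$ for $t\ge1$, and $r=T2^{T-1}+T-1$.

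Let $F_t$ be the event that the first $t$ decisions follow the regime. Fewer than $3T$ probabilities determine the law of $I$, the $\Pp(F_t)$ and the $a_t$. Add to these, for each $z\in\{0,1\}^T$, the function
\[
f_z=\sum_{t=1}^T(-1)^{z_t}\,\mathbf 1\{F_t,\ W_t=z_{-t},\ Z_t\ne z_t\},
\]
whose mean is
\[
\E f_z=\sum_{t=1}^T\Pp(F_t)\,\varphi_t(z_{-t})\,(-1)^{z_t}a_t(1-z_t).
\]
Fix $i$, multiply by $\prod_{j\ne i}a_j(z_j)$, and sum over the $z$ with $z_i=0$. Each term with $t\ne i$ vanishes, because $\sum_{z_t}(-1)^{z_t}a_t(1-z_t)a_t(z_t)=0$. What remains is
\[
\Pp(F_i)\,a_i(1)\sum_w\varphi_i(w)\prod_{j\ne i}a_j(w_j)=\Pp(F_i)\,a_i(1)\,\widehat\Pp(Y\mid I=i).
\]
So $\tau$ is identified globally, and
\[
\kl\le\ka\le2^T+3T=(2+o(1))\,\frac r{\log_2r}.
\]
For large $T$ the summary has fewer entries than there are independent local effects. It identifies the effect without identifying the factors of the g-formula.
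\end{example}

Without separation the rank need not govern the cost.

\begin{example}\label{cover}
Let $\mathcal F$ be a family of subsets of $\{1,\dots,T\}$ that contains the singletons, and let $\gamma$ be the least number of its members that cover $\{1,\dots,T\}$. One edge from the root, with probability $\pi$, leads to the tree of Example~\ref{chain}. For each $S\in\mathcal F$ another edge leads to a decision point, followed by a segment in which all the trials $t\in S$ are run with the same probabilities $\theta_t$. Only the first branch contributes to $Y$. Thus $\tau=\pi\prod_t\theta_t$ and $r=T+1$. We claim that
\[
\gamma\le\kl\le\ka\le2\gamma+1 .
\]
For the upper bound assign each $t$ to one set of a smallest cover. The product of the $\theta_t$ assigned to $S$ is a ratio of two probabilities in the segment of $S$.

For the lower bound let $J=\sum_sm_sDg_s$, with derivatives taken in $\theta_1,\dots,\theta_T$. By Lemma~\ref{additive}, $\nabla\tau=w^{\top}J$ for a smooth vector $w$ on some open set. Differentiating in $m_s$ shows that $w^{\top}Dg_s$ lies in the row space of $J$; for the root segment it is zero. So at most $k$ of these vectors span all of them, and hence span $\nabla\tau$. Each is supported on a member of $\mathcal F$, and $\nabla\tau$ has no zero entry. Therefore $\gamma\le k$.
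\end{example}

\section{Reading the cost from the graph}\label{sec:graph}

In two common settings the cost has a combinatorial description, and the upper bounds give global identification by explicit formulae.

\subsection{Bayesian networks}

Let $G$ be a directed acyclic graph on $V=L_0\cup\dots\cup L_T$, listed in a topological order, with a treatment given between $L_{t-1}$ and $L_t$. The last vertex is the binary outcome, which we also call $Y$, and every other vertex is an ancestor of $Y$ with $q$ states. For a unit that has followed the regime, $X_v$ has conditional law $\theta_v(x_v\mid x_{\mathrm{pa}(v)})$ given the past. For a dynamic regime, the parents of $v$ include the covariates that determine the treatments acting on $v$. The stages are the parent configurations of each vertex, and block $t$ carries the conditional laws of $L_t$.

For $v\ne Y$ let $e_v$ be the set consisting of $v$ and its children. These are the vertices whose conditional laws involve $x_v$. For $K\subseteq V$ put
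\[
\partial K=\{v\neq Y:e_v\text{ meets both }K\text{ and }V\setminus K\},
\]
and define
\[
\kappa=\max_t\ \max_{B\in L_t}\ \min\{|\partial K|:B\in K\subseteq L_t\}.
\]
Each inner minimum is a minimum cut in the hypergraph with edges $e_v$, so $\kappa$ is found by $|V|$ maximum flow computations.

\begin{theorem}\label{BN}
In this setting $(q-1)^\kappa\le\max_tr_t\le\kl\le\ka\le(|V|+1)q^\kappa$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We bound a rank by routing information along disjoint paths, as is done for tensor networks \cite{Cui}. Let $B\in L_t$ attain the maximum. By Menger's theorem for hypergraphs \cite{Schrijver}, the least number of edges separating $B$ from $V\setminus L_t$ equals the largest number of edge-disjoint paths between them. So there are $\kappa$ paths
\[
B=u_0,\ e_{v_1},\ u_1,\ \dots,\ e_{v_l},\ u_l,\qquad u_{i-1},u_i\in e_{v_i},
\]
in which no $e_v$ is used twice, $u_1,\dots,u_{l-1}\in L_t\setminus\{B\}$ and $u_l\notin L_t$.

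Label the states $0,\dots,q-1$ and fix $z,z'\in\{1,\dots,q-1\}^\kappa$. The $j$th path assigns the test $x_{v_1}=z_j'$ to $B$, the test $x_{v_i}=x_{v_{i+1}}$ to each intermediate $u_i$, and the test $x_{v_l}=z_j$ to $u_l$. A test at $u$ involves only $u$ and its parents. Define conditional laws as follows. A vertex $u\ne Y$ draws a value uniformly from $\{1,\dots,q-1\}$. It keeps this value if no parent is $0$ and all its tests are passed, and otherwise takes the value $0$. The outcome is $1$ if none of its parents is $0$ and all its tests are passed, and is $0$ otherwise.

Every other vertex is an ancestor of $Y$, so $Y=1$ exactly when the drawn values pass all the tests. This has probability $C\,\mathbf 1\{z=z'\}$ for a constant $C>0$. The law at $B$ depends only on $z'$; call it $\theta_B^{z'}$. The laws outside $L_t$ depend only on $z$; call them $\eta^z$. The remaining laws in $L_t$ are fixed. Let $\theta_B^0$ make $B$ equal to $0$, which gives $\tau=0$. Since $\tau$ is affine in the whole table $\theta_B$,
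\[
\nabla_{\theta_B}\tau(\theta_t,\eta^z)\cdot(\theta_B^{z'}-\theta_B^0)=C\,\mathbf 1\{z=z'\}.
\]
So the $(q-1)^\kappa$ vectors $\nabla_t\tau(\theta_t,\eta^z)$ are linearly independent. Lemma~\ref{slices} gives $r_t\ge(q-1)^\kappa$, and Theorem~\ref{main} gives $\kl\ge\max_tr_t$.

\emph{Upper bound.} The cut function $|\partial K|$ is symmetric and submodular, so
\[
|\partial(K\setminus K')|+|\partial(K'\setminus K)|\le|\partial K|+|\partial K'| .
\]
Cover $L_t$ by subsets $K$ with $|\partial K|\le\kappa$, making $\sum|K|$ as small as possible. If two of them overlapped, the inequality would let us replace one by its difference with the other. So they partition $L_t$.

For each part $K$ let $C_K=\partial K\cup(K\cap\{Y\})$ and
\[
Q_K(x_{C_K})=\sum_{x_{K\setminus C_K}}\ \prod_{v\in K}\theta_v(x_v\mid x_{\mathrm{pa}(v)}).
\]
The variables summed out here occur in no factor outside $K$. Hence $\tau$ is the sum of $\prod_KQ_K$ over the boundary variables, with $Y=1$, the product running over the parts of all the $L_t$.

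Let $F_t$ be the event that the first $t$ treatments follow the regime. For $K\subseteq L_t$ we claim that
\begin{equation}\label{eq:Q}
Q_K=\prod_{v\in K\cap C_K}\Pp\bigl(x_v\mid x_{\{w\in C_K:\,w\text{ precedes }v\}},\,F_t\bigr).
\end{equation}
This is the factorisation of Tian and Pearl \cite{TianPearl}, and we recall the argument. Given $F_t$, the law of $L_0,\dots,L_t$ is a positive function of $L_0,\dots,L_{t-1}$ multiplied by $\prod_{v\in L_t}\theta_v$. Let $I$ consist of $L_0,\dots,L_{t-1}$ and an initial part of $L_t$. A variable outside $C_K$ occurs either only in factors of $K$ or only in other factors. So
\[
\Pp(x_{C_K\cap I}\mid F_t)=Q^IR^I,
\]
where $Q^I$ is the summed product of the factors of $K\cap I$ and $R^I$ that of the others. Adding to $I$ a vertex of $K\cap C_K$ leaves $R^I$ unchanged, and so multiplies $Q^I$ by the corresponding factor in \eqref{eq:Q}. Adding any other vertex leaves $Q^I$ unchanged. As $Q^I$ passes from $1$ to $Q_K$, this proves \eqref{eq:Q}.

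Thus the probabilities of the events $F_t\cap\{X_{C_K}=x\}$ identify $\tau$ globally. There are at most $|V|$ parts. The one containing $Y$ needs at most $2q^\kappa$ events and each of the others at most $q^\kappa$.
\end{proof}

\begin{example}
Let $Z_1,\dots,Z_d$ be independent covariates that precede a single treatment. Suppose first that they act through a chain $M_1\to\dots\to M_d\to Y$ of later variables, with $Z_i\to M_i$. A back-door set must contain every $Z_i$, giving $q^d$ strata, but $\kappa\le3$. Suppose instead that every $Z_i$ is a parent of $Y$. Then $\kappa\ge d$ and at least $(q-1)^d$ expectations are needed, although the law of the covariates has only $d(q-1)$ parameters.
\end{example}

\subsection{Stages for the allocation}

Knowledge about the allocation can reduce the cost. We determine by how much in the usual back-door setting. Suppose that the decision points are exactly the exits $z\in\mathcal Z$ of the root segment, and that each of the other situations of that segment is a stage by itself. The law $(p_z)$ of the exit $Z$ is then unrestricted. The CEG after the decision is arbitrary, with parameters $\theta$. If $c_z(\theta)$ is the probability of $Y$ after the prescribed edge at $z$, then $\tau=\sum_zp_zc_z(\theta)$.

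Now partition $\mathcal Z$ into \emph{allocation classes}, and restrict $\mathcal M$ by requiring the prescribed edge to have the same unknown probability $b_a$ throughout each class $a$. Define
\[
\rho=\min_{\mathcal A}\Bigl(|\mathcal A|+\dim\spn\{c_z:z\text{ lies in no class of }\mathcal A\}\Bigr),
\]
where $\mathcal A$ ranges over sets of classes and the $c_z$ are regarded as polynomials. By Rado's theorem \cite{Schrijver}, $\rho$ is the largest number of exits, from distinct classes, whose polynomials $c_z$ are linearly independent. It can be computed by linear matroid intersection.

\begin{theorem}\label{rado}
In this restricted model $\rho/2-1\le\kl\le\ka\le3\rho$.
\end{theorem}

\begin{proof}
Let $\mathcal A$ attain the minimum, and let $c_{z_1},\dots,c_{z_d}$ be a basis of the corresponding span. Write $c_z=\sum_ih_i(z)c_{z_i}$ outside the classes of $\mathcal A$, and put $h_i=0$ inside them. With $F$ the event that the prescribed edge is taken,
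\begin{equation}\label{eq:hybrid}
\tau=\sum_{a\in\mathcal A}\Pp(a)\,\frac{\Pp(a,F,Y)}{\Pp(a,F)}+\sum_{i=1}^d\E h_i(Z)\,\frac{\Pp(z_i,F,Y)}{\Pp(z_i,F)} .
\end{equation}
This uses $3\rho$ expectations.

Conversely, let a summary of size $k$ identify $\tau$ locally. Freezing the laws after departure from the regime, as in Lemma~\ref{additive}, gives
\[
\mu=\sum_zp_z\bigl(\bar f(z)+b_{a(z)}g_z(\theta)\bigr),
\]
where $a(z)$ is the class of $z$. Both $\mu$ and $\tau$ are linear in $p$. A small change of $p$ that preserves $\sum_zp_z$ and $\mu$ must preserve $\tau$. So for $(b,\theta)$ in an open set there are $w_0\in\R$ and $w\in\R^k$ with
\begin{equation}\label{eq:dual}
c_z(\theta)=w_0+w\cdot\bigl(\bar f(z)+b_{a(z)}g_z(\theta)\bigr)\qquad(z\in\mathcal Z).
\end{equation}
Shrink the set so that this linear system has constant rank and $(w_0,w)$ can be chosen smoothly in $(b,\theta)$. Shrink it again so that each function $w\cdot g_z$ vanishes either everywhere or nowhere.

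Keep only $\rho$ equations of \eqref{eq:dual}, for exits from distinct classes with linearly independent $c_z$. Let $H$ be their $\rho\times(k+1)$ coefficient matrix. Differentiating them with respect to $b_{a(z)}$ shows that $(w\cdot g_z)$ times the unit vector of row $z$ lies in the column space of $H$. So $w\cdot g_z$ is non-zero for at most $k+1$ of these exits. For the others $c_z=w_0+w\cdot\bar f(z)$, with $\bar f(z)$ constant. These $c_z$ are linearly independent functions in the span of the $k+1$ functions $w_0,\dots,w_k$, so there are at most $k+1$ of them. Hence $\rho\le2k+2$.
\end{proof}

\begin{example}
Suppose that the outcome follows the decision at once, so that $c_z$ is the parameter of an outcome stage. Regard each $z$ as an edge of a bipartite graph, joining its allocation class to its outcome stage. Then $\rho$ is the size of a minimum vertex cover. Taking all the vertices on one side gives stratification by the propensity score \cite{RosenbaumRubin}, and taking those on the other gives stratification by the prognostic score \cite{Hansen}. Formula \eqref{eq:hybrid} uses the first for some units and the second for the rest. If the graph consists of two stars with $d$ edges each, centred on opposite sides, then either score has $d+1$ strata while $\rho=2$. Theorem~\ref{rado} says that no other summary improves on this mixture by more than a constant factor.
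\end{example}

\section{Discussion}

The search proposed in \cite{RS} ranges over all functions of the path. For separating regimes Theorem~\ref{main} shows that, at a logarithmic loss, it can be confined to local effects, and that it then becomes a rank computation. The lower bounds apply to any fixed collection of counts or averages, such as the tables released by a registry or pooled across hospitals, and to any categorical encoding of the individual record chosen in advance.

There are limits to what has been proved. In Theorem~\ref{main} the algorithm gives local identification. The bound for generic identification is an existence statement, and we do not know whether a comparable bound holds for global identification. Theorem~\ref{BN} determines the exponent of the cost for large state spaces, but its lower bound is trivial for binary variables, where the rank must be used directly. The upper bounds remain valid under further hypotheses on the allocation or on units who have left the regime, as long as they leave $\theta$ free. The lower bound of Theorem~\ref{main} need not. Theorem~\ref{rado} handles allocation classes for one decision, and the corresponding problem for several decisions is open. Example~\ref{cover} shows that without separation the search contains the set cover problem.

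Finally, we have counted expectations and required exact identification. A cheapest summary may discard much of the sample information, and the subsets of variables in \cite{GPR} answer the different question of what is needed for full efficiency. It would be useful to know how the least variance falls as the size of the summary grows beyond $r$, and how much can be saved when later summaries are chosen after earlier ones have been seen.

\end{document}
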